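# A square-root safeguard for double-inertial bilevel optimization: Sharp convergence conditions and accelerated rates

Claude

*Autonomous unpublished manuscript*

**Abstract:** Inertial viscosity methods for convex bilevel optimization usually shorten the inertial term to length $o(\alpha_n)$, where $\alpha_n$ is the viscosity coefficient, and require $\sum\alpha_n=\infty$. Suantai and Janngam proved strong convergence of their double-inertial method DIPGM-VA under these conditions. We show that the same algorithm converges strongly with inertial terms of length $o(\sqrt{\alpha_n})$, for momentum coefficients up to and including 1. The outer objective may be nonsmooth or be replaced by a strongly monotone operator. In a parameter range that contains their experimental setting, we also remove the condition $\sum\alpha_n=\infty$ and prove the inner rate $o(\alpha_n)$. This gives, for example, the rate $o(n^{-2}\log n)$ without any error bound, whereas the original conditions cannot guarantee $O(n^{-r})$ for any $r>1$. Counterexamples show that the resulting ranges of power-law parameters are exact.

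**Keywords:** convex bilevel optimization; double-inertial algorithm; forward–backward splitting; on-line rule; strong convergence; viscosity approximation

**Mathematics Subject Classification:** 47H09, 47J25, 65K10, 90C25

## 1. Introduction

Training problems often have many minimizers, and a second criterion is used to choose among them. This leads to the bilevel problem

$$\min_{x\in S_*}\varphi(x),\qquad S_*=\operatorname*{argmin}_{x\in H}\Phi(x),\qquad \Phi=f+g, \tag{1.1}$$

where $H$ is a real Hilbert space, $f$ is smooth and convex, $g$ is convex, and $\varphi$ is strongly convex.

Sabach and Shtern [3] solved (1.1) by Moudafi's viscosity method [2], with inner rate $O(1/n)$. Shehu, Vuong and Zemkoho [4] added an inertial term. Suantai and Janngam [1] then introduced DIPGM-VA, which has two inertial terms. A safeguard, or on-line rule, limits each of them to length $\alpha_n\tau_n$. Theorem 3.3 of [1] proves strong convergence when $\nabla\varphi$ is Lipschitz, the step sizes converge, the inertial coefficients are bounded, and

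- **(C1)** $\tau_n\to0$;
- **(C2)** $\alpha_n\to0$ and $\sum\alpha_n=\infty$;
- **(C3)** the relaxation parameters $\gamma_n$ lie in a compact subset of $(0,1)$.

Under (C1), inertia is asymptotically smaller than the viscosity step and is treated as an error. Weaker rules are known in other settings. For weak convergence with momentum bounded away from 1, Alvarez and Attouch [5] and Maingé [6] use a summability rule on squared displacements. Strong convergence without a safeguard is known for small momentum [7]; see [8] for a two-step scheme.

A second line of work combines Nesterov momentum with Tikhonov regularization. The results of [10–12] give convergent iterates together with accelerated rates under geometric conditions on $\Phi$, and they handle nonsmooth outer terms through proximal maps. Shehu [13] and the preprint [14] obtain strong convergence and an inner rate of order $n^{-2}$ without such conditions. They require $\varphi$ to be a squared distance and the Nesterov damping parameter to exceed 3. When $\varphi$ is accessed only through subgradients, the inner rates known to us without error bounds are at best of order $1/n$; see [9].

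We keep the iteration of [1] and prove the following.

1. Condition (C1) can be replaced by $\alpha_n\tau_n^2\to0$, for momentum up to 1. Smoothness of $\varphi$, convergence of the step sizes and the condition $\sup\gamma_n<1$ are not needed (Theorem 3.3).
2. For step sizes up to $1/L_f$ and nondecreasing $\gamma_n\ge3/4$, summable $\alpha_n$ are allowed, and the inner rate is $o(\alpha_n)$ (Theorem 3.4). This comes within a slowly growing factor of $n^{-2}$, using only subgradients of $\varphi$ and no damping schedule.
3. The power-law ranges are exact, the bound 1 on the momentum cannot be raised, and (C1)–(C3) rule out accelerated rates (Section 5).

For a squared distance, our rate falls short of that in [13] by the slowly growing factor. The gain over [13] lies in the class of outer problems and the range of momentum.

Our proofs use the proximal gradient inequality of [15] and the classical device of adding a position–velocity term to the energy, as in [16]. Bounding the velocity to stabilize momentum also appears in relativistic gradient descent [17].

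Section 2 collects facts about forward–backward steps, and Section 3 proves the main theorems. Section 4 applies them to the learning model of [1]. Section 5 establishes sharpness, and Section 6 concludes.

## 2. Preliminaries

Throughout, we assume:

**(A1)** $f:H\to\mathbb R$ is convex with $L_f$-Lipschitz gradient, $g$ is proper, lower semicontinuous and convex, and $S_*\ne\emptyset$.

Write $T_c=\operatorname{prox}_{cg}(I-c\nabla f)$, $t_+=\max\{t,0\}$, and $D_\psi(u,v)=\psi(u)-\psi(v)-\langle\nabla\psi(v),u-v\rangle$.

**Lemma 2.1** ([18]). *For $0<c<2/L_f$ and $y\in S_*$,*

$$\|T_cx-y\|^2\le\|x-y\|^2-(1-cL_f/2)\|x-T_cx\|^2.$$

*If $\inf c_j>0$ and $u_j-T_{c_j}u_j\to0$, then every weak cluster point of $\{u_j\}$ lies in $S_*$.*

The second assertion follows from the weak–strong closedness of $\partial\Phi$ and the inclusion $(u-T_cu)/c-\nabla f(u)+\nabla f(T_cu)\in\partial\Phi(T_cu)$.

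**Lemma 2.2** ([18, Theorem 18.15]). *If $\psi$ is convex with $1/c$-Lipschitz gradient, then so is $\|\cdot\|^2/(2c)-\psi$, and*

$$2cD_\psi(u,v)\ge c^2\|\nabla\psi(u)-\nabla\psi(v)\|^2.$$

A relaxed double step can leave $\operatorname{dom}g$. The next lemma shows that it still satisfies a proximal-type inequality for the Moreau envelope

$$G(u)=\min_v\{\Phi(v)+\|u-v\|^2/c\}.$$

This function is convex and continuous, with the same minimum and minimizers as $\Phi$.

**Lemma 2.3.** *Let $0<c\le1/L_f$, $3/4\le\gamma\le1$, and $\hat z=(1-\gamma)w+\gamma T_c^2w$. Then $\Phi(T_cw)\le G(w)$, and*

$$4c\gamma\,(G(\hat z)-G(u))\le\|w-u\|^2-\|\hat z-u\|^2\qquad\text{for all }u\in H. \tag{2.1}$$

*Proof.* Put $y=T_cw$, $y'=T_cy$ and $\tilde f=\|\cdot\|^2/(2c)-f$. For $v\in\operatorname{dom}g$, the subgradient inequality for $g$ at $y$ gives

$$2c(\Phi(y)-\Phi(v))\le\|w-v\|^2-\|y-v\|^2-2cD_f(v,w)-2cD_{\tilde f}(y,w). \tag{2.2}$$

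In particular, $\Phi(y)\le G(w)$. Applying the same inequality to the step from $y$ to $y'$ gives

$$2c(\Phi(y')-\Phi(v))\le\|y-v\|^2-\|y'-v\|^2-2cD_f(v,y),$$

$$2c(\Phi(y')-\Phi(y))\le-\|y'-y\|^2.$$

Add these two inequalities to (2.2). By Lemma 2.2, the three Bregman terms dominate the squared norms of

$$c(\nabla f(w)-\nabla f(v)),\qquad w-y-c(\nabla f(w)-\nabla f(y)),\qquad c(\nabla f(v)-\nabla f(y)).$$

These vectors sum to $w-y$, so their squared norms sum to at least $\|w-y\|^2/3$. With $r=w-y'$, we also have $\|w-y\|^2/3+\|y-y'\|^2\ge\|r\|^2/4$. Hence

$$4c(\Phi(y')-\Phi(v))\le2\langle r,w-v\rangle-\tfrac54\|r\|^2.$$

Since $4\|u-v\|^2-2\langle r,u-v\rangle\ge-\|r\|^2/4$, it follows that

$$4cG(u)\ge4c\Phi(y')+\|r\|^2-2\langle r,w-u\rangle.$$

On the other hand,

$$4cG(\hat z)\le4c\Phi(y')+4(1-\gamma)^2\|r\|^2\le4c\Phi(y')+(1-\gamma)\|r\|^2.$$

Subtracting and using $\hat z=w-\gamma r$ gives (2.1). □

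## 3. Main results

The outer problem enters through a map $B:H\to H$, which need not be continuous.

**(A2)** $\|B(x)\|\le C_B(1+\|x\|)$ for all $x$, and there are $x^*\in S_*$, $b^*\in H$ and $\sigma>0$ such that

$$\langle b^*,y-x^*\rangle\ge0\quad(y\in S_*),\qquad \langle B(x)-b^*,x-x^*\rangle\ge\sigma\|x-x^*\|^2\quad(x\in H).$$

**Remark 3.1.** Assumption (A2) covers the following cases.

- $B=\nabla\varphi$, with $\varphi$ strongly convex and $\nabla\varphi$ Lipschitz, as in [1]. Then $x^*$ solves (1.1).
- $B$ is any selection of $\partial\varphi$, where $\varphi$ is continuous and strongly convex with subgradients of at most linear growth. Again $x^*$ solves (1.1), and the subdifferential sum rule supplies $b^*\in\partial\varphi(x^*)$.
- $B$ is Lipschitz and strongly monotone. Then $x^*$ solves the variational inequality for $B$ over $S_*$, and $b^*=B(x^*)$.

**Algorithm 1** (DIPGM-VA [1], with $B$ in place of $\nabla\varphi$).

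*Initialization.* Take $s>0$, $\alpha_n>0$, and $\tau_n,\mu_n,\rho_n\ge0$. Let $0<\underline\gamma\le\gamma_n\le1$ and $0<\underline c\le c_n\le\bar c<2/L_f$. Put $\varepsilon_n=\alpha_n\tau_n$ and $z_{-1}=z_0=x_1\in H$.

*Step 1.* Compute

$$w_n=x_n-s\alpha_nB(x_n),\qquad y_n=T_{c_n}w_n,\qquad z_n=(1-\gamma_n)x_n+\gamma_nT_{c_n}y_n.$$

*Step 2.* With $d_n=z_n-z_{n-1}$, compute

$$\theta_n=\min\Big\{\mu_n,\frac{\varepsilon_n}{\|d_n\|}\Big\},\qquad \delta_n=-\min\Big\{\rho_n,\frac{\varepsilon_n}{\|d_{n-1}\|}\Big\},$$

$$x_{n+1}=z_n+\theta_nd_n+\delta_nd_{n-1}.$$

A quotient with zero denominator is read as $+\infty$.

Both theorems use the following *square-root safeguard*.

**(S)** $\alpha_n\to0$ and $\alpha_n\tau_n^2\to0$. The latter means $\varepsilon_n^2=o(\alpha_n)$.

For the analysis in this section we normalize $x^*=0$ and $\min\Phi=0$, and write

$$h_n=\|z_n\|^2,\quad \Delta_n=h_n-h_{n-1},\quad v_n=\theta_nd_n,\quad \pi_n=2\langle z_n,v_n\rangle=\theta_n(\Delta_n+\|d_n\|^2). \tag{3.1}$$

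Let $Z_n$ be the map $x_n\mapsto z_n$ of Step 1. The next lemma is a uniform version of the usual weak cluster point argument for viscosity methods.

**Lemma 3.2.** *Assume (A1), (A2) and $\alpha_n\to0$. There are $C>0$ and $a\in(0,1/6]$ with the following properties. First, $\|Z_nx\|\le\|x\|+C\alpha_n(1+\|x\|)$ for all $x$. Second, for each $\eta>0$ and all large $n$,*

$$\|Z_nx\|^2\le(1-a\alpha_n)\|x\|^2-a\|Z_nx-x\|^2\qquad\text{whenever }\|x\|\ge\eta. \tag{3.2}$$

*Proof.* Put $w=x-s\alpha_nB(x)$. Then $\|w-x\|\le C\alpha_n(1+\|x\|)$, which gives the first claim. Set

$$\omega=1-\bar cL_f/2,\qquad \varrho^2=\|w-T_{c_n}w\|^2+\|T_{c_n}w-T_{c_n}^2w\|^2.$$

Lemma 2.1, (A2) and convexity of $\|\cdot\|^2$ give

$$\|Z_nx\|^2\le\|x\|^2-\gamma_n\big[2s\alpha_n(\sigma\|x\|^2+\langle b^*,x\rangle)-\|w-x\|^2+\omega\varrho^2\big].$$

Also $\|Z_nx-x\|^2\le3\|w-x\|^2+3\varrho^2$. Take $a=\underline\gamma\min\{s\sigma,\omega/6\}$. If (3.2) fails at $x$, then

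$$s\sigma\|x\|^2+\frac{\omega\varrho^2}{2\alpha_n}<-2s\langle b^*,x\rangle+2C^2\alpha_n(1+\|x\|)^2.$$

Suppose this happens for infinitely many $n$, at points of norm at least $\eta$. These points are then bounded, and $\varrho\to0$ along them. By Lemma 2.1, their weak cluster points lie in $S_*$. The right side therefore has nonpositive upper limit, while the left side is at least $s\sigma\eta^2$. This is a contradiction. □

**Theorem 3.3.** *Assume (A1), (A2), (S), and one of the following conditions:*

**(M1)** $\limsup\mu_n+\limsup\rho_n<1$;

**(M2)** *$\mu_n\le1$ for large $n$, $\rho_n=o(\alpha_n)$, and $|\alpha_{n+1}-\alpha_n|=O(\alpha_n^{3/2})$.*

*If $\sum\alpha_n=\infty$, then $x_n\to x^*$ strongly.*

*Proof.* We use $\sum\alpha_n=\infty$ only at the very end.

**Step 1: An estimate away from the solution.** Fix $\eta\in(0,1)$. Call $[N,N']$ a *passage at scale $R\ge1$* if $\|z_n\|\le R$ for all $n\le N'$ and $\|z_n\|\ge\eta R$ for $N\le n\le N'$. We claim that, for some $\kappa'>0$,

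$$\frac{h_{N'}-h_N}{R^2}\le o(1)-\kappa'\sum_{n=N+1}^{N'}\alpha_n\qquad(N\to\infty), \tag{3.3}$$

uniformly over all passages.

Divide all vectors by $R$. This preserves (3.2) and the bounds $\|\theta_nd_n\|,\|\delta_nd_{n-1}\|\le\varepsilon_n$, so we may take $R=1$. Put $Q_n=\alpha_n+\|d_n\|^2$. By (S),

$$\varepsilon_n^2+\varepsilon_n\|d_n\|=o(Q_n).$$

For large $N$ and $N<n\le N'$, we have $\|x_n\|\ge\eta/2$ and $\|z_n-x_n\|^2\ge\frac12\|d_n\|^2-4\varepsilon_{n-1}^2$. With $\kappa=a\eta^2/12$, Lemma 3.2 gives

$$h_n\le\|x_n\|^2-3\kappa Q_n+\varepsilon_{n-1}^2. \tag{3.4}$$

**Step 2: Proof of (3.3) under (M1).** Expanding $\|x_{n+1}\|^2$ and using $\delta_n\le0$ and (3.4), we obtain

$$\Delta_{n+1}-\theta_n\Delta_n-\delta_n\Delta_{n-1}\le-3\kappa Q_{n+1}+3\varepsilon_n\|d_n\|+5\varepsilon_n^2\qquad(N\le n<N'). \tag{3.5}$$

Choose $\mu,\rho$ with $\mu+\rho<1$ such that $\theta_n\le\mu$ and $|\delta_n|\le\rho$ for $n\ge n_0$. Put $\bar t=1/(1-\mu)$ and $\underline t=1-\rho\bar t>0$. The map

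$$(t_n)_{n\ge n_0}\longmapsto(1+\theta_nt_{n+1}+\delta_{n+1}t_{n+2})_{n\ge n_0}$$

is a contraction of $\ell^\infty$ and preserves the set of sequences with values in $[\underline t,\bar t]$. Let $(t_n)$ be its fixed point, and set

$$V_n=h_n+(t_n-1)\Delta_n+\delta_nt_{n+1}\Delta_{n-1}.$$

Then $V_{n+1}-V_n$ equals $t_{n+1}$ times the left side of (3.5). Hence

$$V_{n+1}-V_n\le-3\kappa\underline t\,Q_{n+1}+o(Q_n).$$

Since $|\Delta_n|\le2\|d_n\|$, we also have $|V_n-h_n|\le2\bar t(2\varepsilon_n+\varepsilon_{n+1})=o(1)$. As $Q_N$ is bounded, summation proves (3.3).

**Step 3: Proof of (3.3) under (M2).** Now $\alpha_{n-1}/\alpha_n\to1$ and $|\alpha_n^{-1}-\alpha_{n-1}^{-1}|=O(\alpha_n^{-1/2})$. By (S) and $\rho_n=o(\alpha_n)$,

$$\|x_n\|^2=h_{n-1}+\pi_{n-1}+o(\alpha_n). \tag{3.6}$$

Put $P_n=(\pi_n)_+\le2\varepsilon_n$. From (3.1), (3.4) and (3.6),

$$\Delta_n\le P_{n-1}-2\kappa Q_n,\qquad P_n\le(\Delta_n)_++\varepsilon_n\|d_n\|. \tag{3.7}$$

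Define

$$V_n=h_n+\frac{2P_n^2}{\kappa\alpha_n}=h_n+o(1).$$

If $\Delta_n\ge0$, then (3.7) gives $P_n\le P_{n-1}-\kappa\alpha_n$, so $P_n^2\le P_{n-1}^2-\kappa\alpha_nP_{n-1}$. Moreover, $P_{n-1}|\alpha_n^{-1}-\alpha_{n-1}^{-1}|=o(1)$. Therefore

$$V_n-V_{n-1}\le\Delta_n-\tfrac32P_{n-1}\le-\tfrac12\Delta_n-3\kappa Q_n.$$

If $\Delta_n<0$, then $P_n^2/\alpha_n=o(Q_n)$. The arithmetic–geometric mean inequality and (3.7) give

$$\frac{2P_{n-1}^2}{\kappa\alpha_{n-1}}\ge\frac{P_{n-1}}2-\frac{\kappa\alpha_{n-1}}{32}\ge\frac{\Delta_n}2+\kappa Q_n-\frac{\kappa\alpha_{n-1}}{32}.$$

In both cases, for large $N$,

$$V_n-V_{n-1}\le-\tfrac12|\Delta_n|-\tfrac12\kappa Q_n. \tag{3.8}$$

Summation proves (3.3).

**Step 4: Boundedness.** We return to the unscaled vectors. By Lemma 3.2,

$$\|z_n\|\le(1+o(1))\|z_{n-1}\|+o(1). \tag{3.9}$$

Suppose $\{z_n\}$ is unbounded. Choose $N'$ with $R=\|z_{N'}\|=\max_{n\le N'}\|z_n\|$ arbitrarily large. Let $N$ be the smallest index such that $\|z_n\|\ge R/2$ on $[N,N']$. As $R\to\infty$, we have $N\to\infty$ and $\|z_N\|\le(\frac12+o(1))R$. Then (3.3) with $\eta=1/2$ gives $3/4\le o(1)$, a contradiction.

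**Step 5: Strong convergence.** Fix $R\ge\max\{1,\sup\|z_n\|\}$. Suppose $\liminf\|z_n\|=0$ and $\limsup\|z_n\|>2\eta R$ for some $\eta>0$. By (3.9), there are arbitrarily late passages with $\|z_N\|\le\eta R+o(1)$ and $\|z_{N'}\|\ge2\eta R$. This contradicts (3.3).

If instead $\liminf\|z_n\|>0$, then every sufficiently late interval is a passage for a suitable $\eta$. Thus either $z_n\to0$, or

$$\liminf\|z_n\|>0\quad\text{and}\quad\sum\alpha_n<\infty. \tag{3.10}$$

Under (M2), relations (3.8) and (3.1) show that (3.10) also entails

$$\sum\big(\|d_n\|^2+|\pi_n|\big)<\infty. \tag{3.11}$$

When $\sum\alpha_n=\infty$, alternative (3.10) is impossible. Since $\|x_{n+1}-z_n\|\le2\varepsilon_n\to0$, the theorem follows. □

The second theorem allows summable viscosity coefficients and gives a rate. Its proof uses the energy that the safeguard removes when it shortens the inertial term.

**Theorem 3.4.** *Assume (A1), (A2), (S) and $c_n=c\le1/L_f$. Suppose that, for large $n$,*

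**(D1)** $3/4\le\gamma_n\le\gamma_{n+1}\le1$;

**(D2)** *$1/2\le\mu_n\le1$, $(1-\mu_n)\tau_n=O(1)$, and $\rho_n=o(\alpha_n)$;*

**(D3)** *$\alpha_n$ and $\varepsilon_n$ are positive and nonincreasing, $\varepsilon_n=O(\varepsilon_{n+1})$, and*

$$\alpha_n-\alpha_{n+1}=O\big(\alpha_n(\alpha_n+\varepsilon_n)\big).$$

*Then $x_n\to x^*$ and $y_n\to x^*$ strongly, and*

$$\Phi(y_n)-\min\Phi=o(\alpha_n).$$

*Proof.* The letter $K$ denotes a constant that may increase from line to line. It never depends on $n$ or on the number $\beta$ introduced in Step 4. All estimates are for large $n$.

**Step 1: Preliminary bounds.** Put $\lambda_n=\alpha_n+\varepsilon_n=o(\sqrt{\alpha_n})$. Then (M2) holds, $\lambda_{n-1}=O(\lambda_n)$, and

$$\alpha_{n-1}\le(1+K\lambda_n)\alpha_n. \tag{3.12}$$

Since $\alpha_n\to0$, this forces $\sum\lambda_n=\infty$.

By the preceding proof, the iterates are bounded, and either $z_n\to0$ or (3.10)–(3.11) hold. In both cases $d_n\to0$, $x_n-z_n\to0$, and (3.6) is valid.

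Let $\chi_n=\|d_n\|-\|v_n\|\ge0$, so that $\chi_n\to0$. If $\|v_n\|=\varepsilon_n$, then $\varepsilon_n(\theta_n^{-1}-1)=\chi_n$. Otherwise $\theta_n=\mu_n$, and (D2) gives $\chi_n\le\varepsilon_n(\mu_n^{-1}-1)\le K\alpha_n$. In either case,

$$\varepsilon_n(\theta_n^{-1}-1)\le\chi_n+K\alpha_n,\qquad(\varepsilon_n-\|v_n\|)\chi_n\le K\alpha_n\lambda_n. \tag{3.13}$$

**Step 2: The energy inequality.** Set

$$\hat z_n=(1-\gamma_n)w_n+\gamma_nT_c^2w_n=z_n-(1-\gamma_n)s\alpha_nB(x_n),$$

$$E_n=4cG(\hat z_n)+\|v_n\|^2/\gamma_n\ge0.$$

We have

$$w_n-\hat z_{n-1}=v_{n-1}+O(\alpha_n),\qquad\hat z_n-\hat z_{n-1}=d_n+O(\alpha_n). \tag{3.14}$$

Apply (2.1) with $u=\hat z_{n-1}$. By (D1) and $\|d_n\|=\|v_n\|+\chi_n$,

$$E_n-E_{n-1}\le-\|v_n\|\chi_n-\chi_n^2+K\alpha_n\chi_n+K\alpha_n\lambda_n.$$

Young's inequality and (3.13) now give

$$E_n-E_{n-1}\le-\lambda_n\chi_n+K\alpha_n\lambda_n. \tag{3.15}$$

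**Step 3: The radial inequality.** Taking $u=0$ in (2.1) gives

$$4c\gamma_nG(\hat z_n)\le\|x_n\|^2-h_n-2\gamma_ns\alpha_n\langle B(x_n),x_n\rangle+o(\alpha_n).$$

The right side tends to zero, so all weak cluster points of $\{\hat z_n\}$, and hence of $\{x_n\}$, lie in $S_*$. By (A2), $\langle B(x_n),x_n\rangle\ge\sigma h_n-o(1)$. Using (3.6) and $\|v_n\|^2=o(\alpha_n)$, we obtain

$$\Delta_n\le\pi_{n-1}-\tfrac12E_n-s\sigma\alpha_nh_n+o(\alpha_n). \tag{3.16}$$

**Step 4: Combining the inequalities.** Fix $\beta>0$ and put $M_n=(\pi_n+\beta\varepsilon_n)_+$. Call $n$ *regular* if $\pi_n\ge-\beta\varepsilon_n$. For regular $n$, (3.1) and (3.13) yield

$$\pi_n=\Delta_n+\|d_n\|^2-(\theta_n^{-1}-1)\pi_n\le\Delta_n+2\varepsilon_n^2+2\chi_n^2+\beta(\chi_n+K\alpha_n).$$

Since $\chi_n\to0$ and $\varepsilon_n\le\varepsilon_{n-1}$, (3.16) implies

$$M_n-M_{n-1}\le2\beta\chi_n+K\beta\alpha_n-\tfrac12E_n-s\sigma\alpha_nh_n. \tag{3.17}$$

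For irregular $n$ we have $M_n=0\le M_{n-1}$.

Define

$$\ell_n=\frac1{\alpha_n}\Big(E_n+\frac{\lambda_nM_n}{2\beta}\Big)\ge0.$$

As $M_n=O(\varepsilon_n)$, we have $\ell_n=E_n/\alpha_n+o(1)$. Add $\lambda_n/(2\beta)$ times the bound on $M_n-M_{n-1}$ to (3.15). For regular $n$, the terms in $\chi_n$ cancel. Using $\lambda_n\le\lambda_{n-1}$ and (3.12), we get

$$1+\ell_n+\mathbf 1_{\{n\text{ regular}\}}\frac{\lambda_n}{4\beta}(\ell_n+2s\sigma h_n)\le(1+K\lambda_n)(1+\ell_{n-1}). \tag{3.18}$$

From here on, $K$ is fixed.

**Step 5: Strong convergence.** Suppose (3.10)–(3.11) hold. Choose $\zeta\in(0,1]$ with $2s\sigma h_n\ge\zeta$ eventually, and then $\beta$ with $\zeta/(4\beta)\ge K+1$. By (3.18), the ratio $(1+\ell_n)/(1+\ell_{n-1})$ is at most

$$\frac{1+K\lambda_n}{1+(K+1)\lambda_n}$$

for regular $n$, and at most $1+K\lambda_n$ otherwise. Moreover,

$$\sum_{n\text{ irregular}}\lambda_n\le\sum\alpha_n+\beta^{-1}\sum|\pi_n|<\infty,\qquad\sum\lambda_n=\infty.$$

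Thus $1+\ell_n\to0$, which is impossible. Hence $z_n\to0$, and so $x_n,w_n,y_n\to0$.

**Step 6: The rate.** Since $|\pi_n|\le2\|z_n\|\varepsilon_n$, for each $\beta$ all large $n$ are now regular. Let $A=1/(4\beta)>K$ and $\bar\ell=K/(A-K)$. Then (3.18) gives

$$(1+A\lambda_n)(\ell_n-\bar\ell)\le(1+K\lambda_n)(\ell_{n-1}-\bar\ell).$$

Therefore $\limsup E_n/\alpha_n\le\bar\ell$. Letting $\beta\to0$ gives $E_n=o(\alpha_n)$. Finally, by Lemma 2.3 and (3.14),

$$\Phi(y_n)\le G(w_n)\le2G(\hat z_{n-1})+\tfrac2c\|w_n-\hat z_{n-1}\|^2=o(\alpha_n).\qquad\square$$

## 4. Application: Bilevel extreme learning machines

In [1], the output weights of an extreme learning machine are the minimum-norm solution of a LASSO problem. The experiments there use

$$s=\tfrac12,\qquad c_n=\frac1{L_f},\qquad\gamma_n=\frac{0.9n}{n+1},\qquad\mu_n=\frac n{n+1},\qquad\rho_n=\frac1{n^2}, \tag{4.1}$$

together with $\alpha_n=1/(n+1)$ and $\tau_n=10^{14}/n^2$.

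**Corollary 4.1.** *Assume (A1), (A2) and (4.1).*

1. *If $\alpha_n=1/(n+1)$, then $x_n\to x^*$ for every $\tau_n=o(\sqrt n)$. For $\tau_n=10^{14}/n^2$, the inner rate is $o(1/n)$.*
2. *If $\alpha_n=(n+1)^{-p}$ and $\varepsilon_n=(n+1)^{-q}$, with $q>p/2>0$ and $\min\{p,q\}\le1$, then $x_n\to x^*$ with inner rate $o(n^{-p})$.*
3. *If $\alpha_n=(n+2)^{-2}\log(n+2)$ and $\varepsilon_n=1/(n+2)$, then $x_n\to x^*$ with inner rate $o(n^{-2}\log n)$.*

*Proof.* The first assertion follows from Theorem 3.3 under (M2). In all the remaining cases (S) holds, and

$$\tau_n=O(n),\qquad n^{-2}=o(\alpha_n),\qquad\alpha_n-\alpha_{n+1}=O(\alpha_n/n),\qquad1/n=O(\alpha_n+\varepsilon_n).$$

Hence (D1)–(D3) hold, and Theorem 3.4 applies. □

The logarithm can be replaced, for large $n$, by any iterated logarithm. By Remark 3.1, the outer objective may also contain a nonsmooth norm, such as a group penalty on hidden neurons. One subgradient of it per iteration suffices.

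## 5. Sharpness of the conditions

**Theorem 5.1.** *Let $\alpha_n=(n+1)^{-p}$ and $\varepsilon_n=(n+1)^{-q}$, with $p,q>0$.*

1. *Let $p\le1$. Algorithm 1 converges to $x^*$ for all problems, starting points and remaining parameters satisfying (M1) or (M2) if and only if $q>p/2$.*
2. *Let $p>1$, $\mu_n=1$, $\rho_n=0$, $\gamma_n=\gamma\in[3/4,1]$ and $c_n=c\le1/L_f$. Algorithm 1 converges to $x^*$ for all problems and starting points if and only if $p/2<q\le1$.*
3. *If $\mu_n=\mu>1$, convergence to $x^*$ can fail even for $q=p\le1$, that is, for $\tau_n=1$.*

For comparison, (C1) and (C2) allow only $p\le1$ and $q>p$.

*Proof.* Sufficiency in parts 1 and 2 follows from Theorems 3.3 and 3.4. All the counterexamples have quadratic $\varphi$ and $\rho_n=0$.

**Step 1: Necessity in part 1.** Let $q\le p/2$, so that $\alpha_n\le\varepsilon_n^2$. On $\mathbb R^2$, let $\psi(u,\xi)=\xi^2/(2u)$ for $u>0$, $\psi(0,0)=0$, and $\psi=\infty$ elsewhere. Let $f$ be its Moreau envelope with parameter 1, so that $I-\nabla f=\operatorname{prox}_\psi$. Let $g$ be the indicator of $\{\xi=0\}$, and take $\varphi=\frac12\|\cdot-(1,0)\|^2$. Then $S_*=[0,\infty)\times\{0\}$ and $x^*=(1,0)$. For $u>0$,

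$$T_1^2(u,\xi)=T_1(u,\xi)=(u',0),\qquad u'=u+\frac{\xi^2}{2(1+u')^2}.$$

Take $c_n=1$, $s=1/2$, $\mu_n=0.9$ and $x_1=(1,1)$. Let $\gamma_n=1$ if $3\mid n$, and $\gamma_n=0.1$ otherwise. Both (M1) and (M2) hold.

Suppose $x_n\to x^*$. Let $\xi_n$ be the second coordinate of $x_n$ and $e_n$ the first coordinate of $d_n$. Then

$$e_n=\theta_{n-1}e_{n-1}+(\tfrac18+o(1))\gamma_n\xi_n^2+o(\alpha_n). \tag{5.1}$$

The second coordinate of $z_n$ is $(1-\gamma_n)\xi_n$, which vanishes every third step. Hence $\xi_n=O(\varepsilon_n)$, $e_n=O(\varepsilon_n^2)$ and $d_n=O(\varepsilon_n)$. In particular, $\inf\theta_n>0$.

For $3\mid n$, put $Y_n=|\xi_{n+1}|$. Direct computation gives $Y_3>0$ and

$$Y_{n+3}=0.81\,\theta_{n+3}(1+\theta_{n+1})Y_n.$$

If $n$ is large and $Y_n\le\varepsilon_n/2$, then $\theta_{n+1}=\theta_{n+3}=0.9$, so $Y_{n+3}>1.38\,Y_n$. In every case, $Y_{n+3}/Y_n$ is bounded away from zero. Thus $\inf Y_n/\varepsilon_n>0$.

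When (5.1) is solved and summed, each forcing term receives a weight in $[1,10]$. Every third forcing term is at least a fixed positive multiple of $\varepsilon_n^2$, while all negative parts are $o(\varepsilon_n^2)$. Since $\sum\varepsilon_n^2=\infty$, we get $\sum e_n=\infty$. This contradicts convergence.

**Step 2: Necessity in part 2.** Take $H=\mathbb R$, $f=g=0$, $\varphi(x)=\sigma x^2/2$ with $s\sigma<1$, and $x_1\ne0$. Put $a_n=\gamma s\sigma\alpha_n$ and $k_n=a_n/(1-a_n)$. Then $z_n=(1-a_n)x_n$, which gives

$$d_{n+1}=(1-a_{n+1})v_n-a_{n+1}z_n,\qquad z_{n-1}^2+\frac{v_{n-1}^2}{k_n}=(1+k_n)\Big(z_n^2+\frac{d_n^2}{k_n}\Big). \tag{5.2}$$

If $q>1$, then $|z_n|\ge|x_1|\prod_j(1-a_j)-\sum_j\varepsilon_j$. This lower bound is positive for large $|x_1|$.

Now let $q\le\min\{1,p/2\}$ and put $J_n=z_n^2+v_n^2/k_n$. If $v_n=d_n$, then $J_n\ge J_{n-1}/(1+k_n)$. Otherwise $J_n\ge\varepsilon_n^2/k_n$, which is bounded away from zero. Since $\sum k_n<\infty$, we conclude that $\inf J_n>0$.

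Suppose $z_n\to0$. Then $|v_n|/\sqrt{k_n}$ is eventually bounded away from zero, so by (5.2) $d_n$ eventually has constant sign, say positive. Then $z_n<0$, and

$$v_{n+1}\ge\min\{\varepsilon_{n+1},(1-a_{n+1})v_n\}.$$

Thus $\liminf v_n/\varepsilon_n>0$ and $\sum d_n=\infty$, a contradiction.

**Step 3: Proof of part 3.** Use the problem of Step 2 with constant $\gamma_n$, and suppose $z_n\to0$. By (5.2), $z_n=d_n=0$ would imply $z_{n-1}=d_{n-1}=0$, and ultimately $x_1=0$. Hence $|z_n|<|z_{n-1}|$ for arbitrarily large $n$. Fix such an index. By symmetry we may assume $d_n>0$, and then $z_n<d_n$.

Choose $\vartheta>0$ with $\mu(1-2\vartheta)>1$. Since $a_n\to0$ and $a_nz_n=o(\varepsilon_n)$,

$$d_n>0\quad\text{and}\quad a_nz_n\le\vartheta v_n. \tag{5.3}$$

Whenever (5.3) holds at a large index, (5.2) gives $d_{n+1}\ge(1-2\vartheta)v_n$ and

$$a_{n+1}z_{n+1}\le\vartheta v_n+a_{n+1}d_{n+1}\le\vartheta\mu d_{n+1}.$$

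Also $a_{n+1}z_{n+1}\le\vartheta\varepsilon_{n+1}$. So (5.3) persists, and $v_{n+1}\ge\min\{\varepsilon_{n+1},v_n\}$. Again $\sum d_n=\infty$, a contradiction. □

Finally, the accelerated rates cannot be obtained under the original conditions.

**Proposition 5.2.** *For every $r>1$ there is a problem on $\mathbb R$ such that $\Phi(y_n)-\min\Phi$ is not $O(n^{-r})$ for any parameters allowed by [1, Theorem 3.3].*

*Proof.* Choose an even $m\ge4$ with $r(m-1)/m>1$. Let $g=0$ and $\varphi(x)=(x-1)^2/2$. Let $f$ be convex with Lipschitz derivative and equal to $x^m$ on $[-1,1]$. By [1, Theorem 3.3], $x_n\to0$. By (C1),

$$x_{n+1}-x_n=\gamma_n\big[s\alpha_n-c_nf'(w_n)-c_nf'(y_n)\big]+o(\alpha_n).$$

Since $y_n=(1+o(1))w_n$ and $\sum\alpha_n=\infty$, summation forces

$$\sum|y_n|^{m-1}=\infty.$$

This is incompatible with $f(y_n)=O(n^{-r})$. □

## 6. Conclusions

The inertial terms of DIPGM-VA may have length $o(\sqrt{\alpha_n})$, and this order cannot be improved in general. With the larger safeguard, the same iteration admits summable viscosity coefficients and reaches inner rates close to $n^{-2}$. It still converges strongly, including for nonsmooth outer objectives and outer variational inequalities.

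The rates are asymptotic, and we have not tested the new schedules numerically. Theorem 3.4 also requires the second inertial coefficient to vanish, as it does in the experiments of [1]. We leave open whether acceleration persists for a fixed second coefficient.
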